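# Universe Subtyping Is More than Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universe cumulativity is often regarded as a convenience that explicit `Lift` types could replace. We show that it is more expressive. Working in ZFC with infinitely many inaccessible cardinals, we prove that two cumulative universes with Π types and natural numbers have no macro translation into non-cumulative Martin-Löf type theory (MLTT) that preserves conversion and keeps 0 and 1 observably distinct. A macro translation implements each rule by a fixed term, but it may re-encode types and universes at arbitrary levels. The target may have indexed W types, η laws, quotients, strict propositions and arbitrary axioms, but not induction-recursion.

As a consequence, one sentence provable with cumulativity is unprovable in axiom-free non-cumulative MLTT, whatever levels are assigned to it. A second sentence, at fixed levels, is an instance of contravariant subtyping and stays unprovable even with classical axioms and equality reflection.

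Finally, we show that one computation rule changes the answer. If proof-irrelevant accessibility eliminates into types and computes, as in the declarative theory of Lean, then every finite cumulative hierarchy has a macro translation, given classical axioms and enough ordinals.

## 1 Introduction

Proof assistants disagree about what a universe contains. In Rocq, a type in $\mathsf{Type}_0$ is also in $\mathsf{Type}_1$. In Agda and Lean it is not, and one uses an isomorphic copy $\mathsf{Lift}\,A$. The first design puts a subtyping judgment into the kernel. Jang et al. [2025] verify such a kernel, McTT, and Jiang and Hu [2026] extend it to McTT$_\subseteq$, where subtyping is also contravariant in the input types of Π.

This paper asks what the subtyping judgment buys. If it could be compiled away, it would belong in the elaborator, and libraries could move freely between the two designs. Sterbac and Sterling [2026] observe that type theorists commonly assume, "possibly erroneously", that cumulative arguments can be formalized without cumulativity. To our knowledge, the assumption has been neither proved nor refuted.

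The difficulty lies in one equation. If $A$ and $B$ are in $\mathsf{Type}_0$, then $A\to B$ reaches $\mathsf{Type}_1$ in two ways: we can form the arrow and then raise the level, or raise the levels first. Cumulativity identifies the results, whereas

$$\mathsf{Lift}\,(A\to B)\ \not\equiv\ \mathsf{Lift}\,A\to\mathsf{Lift}\,B .$$

This defeats the obvious translation, but leaves many others. One could move all types to one high level, replace universes by inductive types of codes, or postulate univalence. We show that no such encoding restores the equation as a conversion.

Our metatheory is ZFC with infinitely many strongly inaccessible cardinals, the usual setting for set models of a universe hierarchy. The contributions are as follows.

1. **Cumulativity is not macro-expressible** (Theorem 3.4). Two cumulative universes have no macro translation into non-cumulative MLTT that preserves conversion and lets the target distinguish 0 from 1. This holds under arbitrary axioms and all the extensions in Lemma 3.1. It applies in particular to McTT and McTT$_\subseteq$.
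2. **Cumulativity is not conservative** (Theorems 7.1 and 7.2). One sentence of cumulative MLTT is unprovable in the axiom-free non-cumulative theory at every choice of levels. Another is unprovable at its stated levels even with choice and equality reflection. These results do not depend on a notion of translation.
3. **One computation rule suffices to recover it** (Theorem 8.1). With classical axioms and enough ordinals, the computation rule for proof-irrelevant accessibility yields a macro translation of any finite number of cumulative universes. With the same constants and axioms but without that rule, there is none.

Sec. 2 explains the ideas and Sec. 3 states the main theorem. Sec. 4–6 prove it. Sec. 7 and 8 prove the other two contributions. Sec. 9 and 10 discuss limitations and related work, and Sec. 11 concludes. The proofs have not been mechanized.

## 2 Bird's-eye View of the Separation

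### 2.1 The Separation by Example

Consider the following types, which are well formed with or without cumulativity:

$$
\begin{aligned}
\mathsf{Eq}_k(X,Y)&:=\Pi(P:\mathsf{Type}_k\to\mathsf{Type}_0).\ P\,X\to P\,Y,\\
\mathsf{Dom}_k&:=\Pi(A\,B\,C:\mathsf{Type}_k).\ \mathsf{Eq}_k(A\to C,\,B\to C)\to A\to B .
\end{aligned}
$$

The type $\mathsf{Dom}_k$ is a weak form of injectivity of arrows at level $k$. Contravariance gives, in turn,

$$(\mathsf{Type}_1\to\mathsf{Type}_0)\subseteq(\mathsf{Type}_0\to\mathsf{Type}_0),\qquad \mathsf{Eq}_0(X,Y)\subseteq\mathsf{Eq}_1(X,Y),\qquad \mathsf{Dom}_1\subseteq\mathsf{Dom}_0 .$$

So the identity function proves $\mathsf{Dom}_1\to\mathsf{Dom}_0$ in McTT$_\subseteq$, and its η-expansion proves it in McTT. Without cumulativity, this type has no proof (Theorem 7.2).

A translator might respond that the source universes need not be sent to the target's own universes. The main theorem addresses this response.

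### 2.2 Where Encodings Fail

Suppose we represent $\mathsf{Type}_1$ by itself and $\mathsf{Type}_0$ by a type of codes $V_0$, with a decoding $\iota:V_0\to\mathsf{Type}_1$. We need $V_0$ to fit in $\mathsf{Type}_1$, and we need a code $\pi_0$ with

$$\iota(\pi_0\,a\,b)\equiv\Pi(x:\iota\,a).\ \iota(b\,x).$$

If a code stores its decoding, then $V_0$ is too large. If $\iota$ rebuilds the decoding by recursion, then $\iota\,a$ is stuck when $a$ is a variable. The code $\pi_0\,a\,b$ must then store a function on a stuck type, about which conversion knows only the level.

### 2.3 Idea 1: Stuck Types Are Large

We build a set model in which inductive types contain *unknown* elements, and a type stuck on an unknown is a large set. A relation $\sqsubseteq$ says that two values agree wherever the second is known. Every term preserves this relation.

Decoding the unknown code therefore gives a pattern that all decoded types match. Let $j$ be the highest level at which this pattern has an essential leaf. Closure under Π forces $V_0$ to be larger than every type of level $j$. Since the next universe contains $V_0$, its Π types need type formers above level $j$.

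### 2.4 Idea 2: Weighing Deep Types

Because $\iota$ commutes with Π, deeply nested codes in $V_0$ must then decode to deep nests of high-level formers. The pattern has room for only boundedly many, which is the contradiction.

Counting formers is not enough to make this precise. Π may be implemented only up to retraction, and η for the unit type makes $A\to 1$ trivial however deep $A$ is. We instead assign *weights* to related values. A retraction induces an injection of weights, each nested Π raises the weight exponentially, and the pattern bounds it.

## 3 MLTT with Non-cumulative Universes

### 3.1 Syntax and Judgments

The theory NC has universes $\mathsf{Type}_k:\mathsf{Type}_{k+1}$ and no subtyping. It has $1$, $\mathsf{Empty}$, $\mathsf{Bool}$ and $\mathsf{Nat}$ in $\mathsf{Type}_0$, and intensional identity types. For $Q\in\{\Pi,\Sigma,\mathsf W\}$ it has the rule

$$\frac{\Gamma\vdash A:\mathsf{Type}_i\qquad \Gamma,x:A\vdash B:\mathsf{Type}_{i'}\qquad i,i'\le k}{\Gamma\vdash Q^k(x:A).B:\mathsf{Type}_k}.$$

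We omit $k$ when it is $\max(i,i')$. Inductive types eliminate into every universe. Conversion $\equiv$ includes the usual computation rules and η for Π, Σ and $1$. Hence $\mathsf{Lift}^kA:=\Sigma^k(\_:1).A$ is definitionally isomorphic to $A$. Terms are fully annotated, although we leave annotations unwritten.

It is convenient to prove the theorem for a more permissive target. The theory NC⁺ drops $\mathsf{Empty}$, $\mathsf{Bool}$ and identity types, and adds

$$\frac{A:\mathsf{Type}_k}{\mathsf{fail}\,A:A}\qquad\quad \frac{A,C:\mathsf{Type}_k\quad t:A}{\mathsf{cast}\,A\,C\,t:C}\qquad\quad \mathsf{cast}\,A\,A\,t\equiv t .$$

Every type of NC⁺ is inhabited. We use only its conversion relation.

**Lemma 3.1 (Expansion).** *Let $T$ be NC extended with any of the following:*

- *axioms, meaning constants without computation rules;*
- *the eliminator K, indexed W types, and quotients, with their computation rules;*
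- *an impredicative sort of strict (definitionally proof-irrelevant) propositions, in which falsity and equality eliminate into all types, and the eliminator of equality computes whenever the endpoints are convertible.*

*Then $T$ translates into NC⁺ by a map that preserves typing, conversion, universes, Π types and $\mathsf{Nat}$.*

*Proof.* Axioms become $\mathsf{fail}$. The empty type becomes $1$, with $\mathsf{fail}$ as its eliminator. Identity types become lifts of $1$, and J and K become casts between two instances of the motive. Booleans become $\mathsf{Nat}$ with values $0$ and $1$. In the successor case, their eliminator casts from $P\,1$ to $P(\mathsf{succ}\,y)$. A quotient of $A$ becomes $A$.

The sort of propositions becomes $\mathsf{Nat}$, every proposition former returns $0$, and every type of proofs becomes $1$. The two eliminations into types become $\mathsf{fail}$ and $\mathsf{cast}$.

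For an indexed W type, let $\mathit{ix}\,a$ be the index of a node labelled $a$, and $\mathit{sub}\,a\,y$ the index of its child $y$. Use the unindexed W type at every index. Given a motive $P$ and a step $s$, recurse on $w$ with motive $\Pi i.\,P\,i\,w$ and step

$$\lambda a\,f\,h\,i.\ \mathsf{cast}\ \big(P\,(\mathit{ix}\,a)\,(\mathsf{sup}\,a\,f)\big)\ \big(P\,i\,(\mathsf{sup}\,a\,f)\big)\ \big(s\,a\,f\,(\lambda y.\,h\,y\,(\mathit{sub}\,a\,y))\big).$$

In every required computation rule, the two types of the cast are convertible, so the cast disappears. ∎

### 3.2 Macro Translations

As the source we take the explicit presentation of cumulative universes, with codes, decodings, and lifts that commute with the codes [Assaf 2014; Sterling 2019; Coquand and Sterbac 2026].

A *macro translation* chooses for each level $i$ a closed target type $V_i$ and a closed family of types $E_i$ over it. A source type of level $i$ becomes a term $a:V_i$, and its elements become terms of $E_i\,a$. Each source operation is implemented by a closed target term, with binders represented by target functions. Each source equation must become a conversion when its metavariables are read as variables. Equations between decoded types may be weakened to definitional isomorphisms.

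The translation is *adequate* if some target function into $\mathsf{Nat}$ sends the translations of $0$ and $1$ to $0$ and $1$, up to conversion. This excludes translating everything to the unit type.

We need only a fragment of these data. Write $A\lhd B$ if there are $s:A\to B$ and $r:B\to A$ with $r\,(s\,x)\equiv x$.

**Definition 3.2 (Nested pair).** A *nested pair* consists of closed types $V_0,V_1$ at any levels, and closed terms

$$
\begin{gathered}
E:V_1\to\mathsf{Type}_m,\qquad \iota:V_0\to V_1,\qquad u:V_1,\qquad o:V_0,\\
\pi_0:\Pi(a:V_0).\,(E(\iota\,a)\to V_0)\to V_0,\qquad \pi_1:\Pi(a:V_1).\,(E\,a\to V_1)\to V_1,
\end{gathered}
$$

such that the following hold, with $a$ and $b$ variables:

- **(N1)** $\iota(\pi_0\,a\,b)\equiv\pi_1\,(\iota\,a)\,(\lambda x.\,\iota(b\,x))$;
- **(N2)** $\big(\Pi(x:E\,a).\,E(b\,x)\big)\lhd E(\pi_1\,a\,b)$;
- **(N3)** $V_0\lhd E\,u$;
- **(N4)** there are closed $t_0,t_1:E(\iota\,o)$ and $\mathit{test}:E(\iota\,o)\to\mathsf{Nat}$ with $\mathit{test}\,t_0\equiv0$ and $\mathit{test}\,t_1\equiv1$.

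Both McTT and McTT$_\subseteq$ contain a nested pair. Take $V_i=\mathsf{Type}_i$, let $E$ and $\iota$ be identity functions, let $\pi_0$ and $\pi_1$ form Π types, and put $u=\mathsf{Type}_0$ and $o=\mathsf{Nat}$. In particular, (N1) is a conversion of those implicit systems too.

**Lemma 3.3 (Extraction).** *An adequate macro translation of two cumulative universes with Π and $\mathsf{Nat}$ gives a nested pair in its target.*

*Proof.* Take $E=E_1$, and let $\iota,\pi_1,u,o$ implement the lift and the codes for Π, $\mathsf{Type}_0$ and $\mathsf{Nat}$. Let $\mathit{up}:E_0\,a\to E_1(\iota\,a)$ be the given isomorphism, with inverse $\mathit{down}$. If $\pi$ implements Π at level 0, the commutation law becomes

$$\iota(\pi\,a\,b)\equiv\pi_1(\iota\,a)(\lambda x.\,\iota(b(\mathit{down}\,x))).$$

Thus $\pi_0\,a\,b:=\pi\,a\,(b\circ\mathit{up})$ satisfies (N1). The β rule of the source and the η rule of the target give (N2). Decoding $u$ gives (N3), and adequacy gives (N4). ∎

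**Theorem 3.4 (Inexpressibility of cumulativity).** *NC⁺ contains no nested pair. Consequently, no theory $T$ as in Lemma 3.1 contains one, and two cumulative universes with Π and $\mathsf{Nat}$ have no adequate macro translation into $T$.*

The consequences follow from Lemmas 3.1 and 3.3. The next three sections prove the first sentence.

## 4 A Set Model with Unknowns and its Precision Relation

This section adapts the exceptional and gradual models of Pédrot and Tabareau [2018] and Lennon-Bertrand et al. [2022] to sets. We keep full function spaces and control the sizes of unknown types.

### 4.1 Codes and Elements

Let $\kappa_0<\kappa_1<\cdots$ be the *first* $\omega$ strongly inaccessible cardinals, and put $\kappa_{-1}=\omega$. By recursion on $k$, we generate a set $\mathsf U_k$ of *codes of level $k$*, together with their sets of elements.

| Code in $\mathsf U_k$ | Elements $\mathrm{El}$ |
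|---|---|
| $\mathbf 1$, if $k=0$ | $\{\star\}$ |
| $\mathbf N$, if $k=0$ | freely generated by $0$, $S$, and unknowns $?^\alpha$ for $\alpha<\omega$ |
| $\mathbf u_{k-1}$, if $k>0$ | $\mathsf U_{k-1}$ |
| an unknown $?_k^\alpha$, for $\alpha<\kappa_k$ | $\kappa_{k-1}$ |
| $\Pi_k(A,B)$ | $\prod_{x\in\mathrm{El}\,A}\mathrm{El}(Bx)$ |
| $\Sigma_k(A,B)$ | $\sum_{x\in\mathrm{El}\,A}\mathrm{El}(Bx)$ |
| $\mathsf W_k(A,B)$ | freely generated by $\mathsf{sup}(a,f)$ and unknowns $?^\alpha$ for $\alpha<\kappa_{k-1}$ |

Here $A$ is a code of level at most $k$, and $B$ is any function from $\mathrm{El}\,A$ to such codes. In $\mathsf{sup}(a,f)$, we have $a\in\mathrm{El}\,A$, and $f$ maps $\mathrm{El}(Ba)$ to trees. Write $|A|$ for the cardinality of $\mathrm{El}\,A$. Inaccessibility gives $\mathsf U_k\subseteq V_{\kappa_k}$, and $|A|<\kappa_k$ for $A\in\mathsf U_k$.

A *leaf* is a code other than $\mathbf 1$, a Π code or a Σ code. In particular, W codes are leaves. The *vague* elements $\mathrm{Vg}\,A\subseteq\mathrm{El}\,A$ are defined as follows:

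- in $\mathbf 1$ and in an unknown code, every element is vague;
- in $\mathbf N$, $\mathbf u_i$ and W codes, the unknowns are vague;
- a pair is vague if both components are, and a function is vague if all its values are.

A leaf of level $k$ thus has exactly $\kappa_{k-1}$ vague elements. Every code has a distinguished vague element $\top_A$. It is $\star$ in $\mathbf 1$, the element of index $0$ in a leaf, $\lambda x.\top_{Bx}$ in $\Pi_k(A,B)$, and $(\top_A,\top_{B\top_A})$ in $\Sigma_k(A,B)$. So no code is empty.

Next we define casts $c_{A,C}:\mathrm{El}\,A\to\mathrm{El}\,C$, by recursion on the larger of the heights of the two codes. If $A=C$ is $\mathbf 1$, $\mathbf N$, $\mathbf u_i$ or an unknown, the cast is the identity. If $A=Q_k(A_0,B)$ and $C=Q_k(C_0,D)$ have the same former and level, we put

$$
\begin{aligned}
\Pi:&\quad c\,f=\lambda y.\ c_{B(cy),\,Dy}\big(f(c_{C_0,A_0}\,y)\big),\\
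\Sigma:&\quad c(a,b)=\big(c_{A_0,C_0}\,a,\ c_{Ba,\,D(ca)}\,b\big),\\
\mathsf W:&\quad c\,?^\alpha={?^\alpha},\qquad c\,\mathsf{sup}(a,f)=\mathsf{sup}\big(c_{A_0,C_0}\,a,\ \lambda y.\,c(f(c_{D(ca),\,Ba}\,y))\big).
\end{aligned}
$$

The last clause uses an inner recursion on trees. In all other cases the cast is constantly $\top_C$. By induction, $c_{A,A}$ is the identity.

We now interpret NC⁺. Contexts are sets of environments, $\mathsf{Type}_k$ is $\mathbf u_k$, and type formers build the corresponding codes. Functions, pairs and constructors have their ordinary meanings. An eliminator with motive $P$ follows its computation rules on constructors and returns $\top_{P(?^\alpha)}$ on $?^\alpha$. Finally, $\mathsf{fail}$ is $\top$ and $\mathsf{cast}$ is $c$.

All conversions hold: β and η hold for sets, eliminators have equations only on constructors, and $c_{A,A}$ is the identity.

### 4.2 Precision

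We define $A\sqsubseteq A'$ by recursion on the level of $A'$ and then on $A'$ itself. Whenever it holds, we also define a relation $x\sqsubseteq x'$ between $\mathrm{El}\,A$ and $\mathrm{El}\,A'$.

- If $A'$ is an unknown of level $k$, then $A\sqsubseteq A'$ for every $A$ of level $k$. All elements are related.
- If $A'$ is $\mathbf 1$, $\mathbf N$ or $\mathbf u_i$, we require $A=A'$. On $\mathbf 1$ the relation is total, and on $\mathbf u_i$ it is the relation on codes. On $\mathbf N$ it is generated by $x\sqsubseteq{?^\alpha}$, by $0\sqsubseteq0$, and by $Sx\sqsubseteq Sx'$ for $x\sqsubseteq x'$.
- If $A'=Q_k(A_0',B')$, we require $A=Q_k(A_0,B)$ with $A_0\sqsubseteq A_0'$, and $Bx\sqsubseteq B'x'$ whenever $x\sqsubseteq x'$. Pairs are related componentwise. Functions are related if they send related arguments to related values. On trees, the relation is generated by $w\sqsubseteq{?^\alpha}$, and by $\mathsf{sup}(a,f)\sqsubseteq\mathsf{sup}(a',f')$ if $a\sqsubseteq a'$ and $fy\sqsubseteq f'y'$ for all $y\sqsubseteq y'$.

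*Related codes have the same level.* This is the invariant that a cumulative theory would break. We do not assume that $\sqsubseteq$ is reflexive or transitive.

**Lemma 4.1 (Vague elements are maximal).** *If $A\sqsubseteq A'$, $x\in\mathrm{El}\,A$ and $x'\in\mathrm{Vg}\,A'$, then $x\sqsubseteq x'$.*

*Proof.* Induction on $A'$. For $\mathbf 1$ and leaves it holds by definition. For Σ, apply the induction hypothesis to the first component and then to the second. For Π, apply it to the values at each pair of related arguments. ∎

In particular, $Q_k(A,B)\sqsubseteq Q_k(A',B')$ implies $Bx\sqsubseteq B'\top$ for *every* $x$. One branch on the right bounds all branches on the left.

**Lemma 4.2 (Casts preserve precision).** *If $A\sqsubseteq A'$, $C\sqsubseteq C'$ and $x\sqsubseteq x'$, then $c_{A,C}\,x\sqsubseteq c_{A',C'}\,x'$.*

*Proof.* Induct along the definition of $c_{A',C'}$. If $C'$ is unknown, or the cast is given by the final constant clause, its result is vague and Lemma 4.1 applies. If $A'=C'$ is $\mathbf 1$, $\mathbf N$ or $\mathbf u_i$, both casts are identities. Otherwise all four codes have the same former and level, so both casts use the same clause.

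For Π, take $y\sqsubseteq y'$. The induction hypothesis gives $cy\sqsubseteq cy'$, hence $f(cy)\sqsubseteq f'(cy')$. It then applies again to the output codes. For Σ, apply it to the two components in order. For W, induct also on the right tree. An unknown is sent to an unknown. At a node, treat the label as for Σ and the children as for Π. ∎

Relate environments entry by entry.

**Theorem 4.3 (Fundamental theorem for precision).** *If $\Gamma\vdash t:A$ and $\gamma\sqsubseteq\gamma'$, then $[\![A]\!]\gamma\sqsubseteq[\![A]\!]\gamma'$ and $[\![t]\!]\gamma\sqsubseteq[\![t]\!]\gamma'$. In particular, every closed term is related to itself.*

*Proof.* Induction on the derivation. Variables, type formers, constructors, functions and pairs follow directly from the definition of $\sqsubseteq$. Conversion does not change codes. Lemma 4.1 handles $\mathsf{fail}$, and Lemma 4.2 handles $\mathsf{cast}$.

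For an eliminator, induct on the right scrutinee. If it is unknown, the two instances of the motive are related and the right result is vague. Otherwise both scrutinees have the same constructor and related arguments. Their recursive results are related by the inner induction, so the hypothesis for the corresponding branch applies. ∎

## 5 From Precision to Cardinality

The level of a code overestimates its size, as $\mathsf{Lift}$ shows. We define the *essential level* $\ell(A)\in\{-\infty\}\cup\mathbb N$ by following the $\top$ branches:

$$
\begin{aligned}
\ell(\mathbf 1)&=-\infty,\qquad\qquad \ell(A)=k\quad\text{for a leaf $A$ of level $k$},\\
\ell(\Sigma_k(A,B))&=\max(\ell(A),\ell(B\top)),\\
\ell(\Pi_k(A,B))&=\begin{cases}-\infty&\text{if }\ell(B\top)=-\infty,\\ \max(\ell(A),\ell(B\top))&\text{otherwise.}\end{cases}
\end{aligned}
$$

By induction, $\ell(A)$ is at most the level of $A$, and $\ell(A)\ge0$ implies $|A|\ge2$.

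**Lemma 5.1 (Size bounds).** *Suppose $A\sqsubseteq A'$.*

1. *If $\ell(A')=-\infty$, then $|A|=1$. Otherwise $|A|<\kappa_{\ell(A')}$.*
2. *If $\ell(A)\ge0$, then $A'$ has at least $\kappa_{\ell(A)-1}$ vague elements.*

*Proof.* Both parts go by induction on $A'$, and the case $\mathbf 1$ is immediate. If $A'$ is a leaf of level $k$, then $A$ has level $k$. So $|A|<\kappa_k$ and $\ell(A)\le k$, while $A'$ has $\kappa_{k-1}$ vague elements.

Now let $A=Q_k(A_0,B)$ and $A'=Q_k(A_0',B')$, with $Q$ either Π or Σ.

For (1), apply the induction hypothesis to $A_0\sqsubseteq A_0'$ and to $Bx\sqsubseteq B'\top$ for all $x$. A product of singletons is a singleton, as is a sum of singletons over a singleton. In the other cases, use closure of an inaccessible cardinal under smaller sums and products.

For (2) and Σ, the set $\mathrm{Vg}\,A'$ projects onto $\mathrm{Vg}\,A_0'$ and contains a copy of $\mathrm{Vg}(B'\top)$. Apply the induction hypothesis to whichever component attains $\ell(A)$.

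For (2) and Π, we have $\ell(B\top)\ge0$. For every vague $x'$ we have $B\top\sqsubseteq B'x'$, so $\mathrm{Vg}(B'x')$ has at least $\kappa_{\ell(B\top)-1}\ge2$ elements. The other factors of $\mathrm{Vg}\,A'$ are nonempty. Hence its size is at least $\kappa_{\ell(B\top)-1}$, and also at least the size of $\mathrm{Vg}\,A_0'$. The induction hypothesis for $A_0\sqsubseteq A_0'$ finishes the proof. ∎

Until the end of Sec. 6, assume that NC⁺ contains a nested pair. We use the same letters for its terms and their values. Put

$$O=E(\iota\,o),\qquad Z=E(\iota\,\top_{V_0}),\qquad j=\ell(Z).$$

By Lemma 4.1 and Theorem 4.3,

$$E(\iota\,v)\sqsubseteq Z\qquad\text{for every }v\in\mathrm{El}\,V_0. \tag{$*$}$$

This $Z$ is the pattern of Sec. 2.3. By (N4) we have $|O|\ge2$. Applying Lemma 5.1(1) to $O\sqsubseteq O$ and to $O\sqsubseteq Z$ gives $\ell(O)\ge0$ and $j\ge0$.

**Lemma 5.2 (The level increases).** *We have $|V_0|\ge\kappa_j$ and $\ell(E\,\top_{V_1})>j$.*

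*Proof.* Write $e(v)=|E(\iota\,v)|$, and let $h$ be the least cardinal strictly greater than every $e(v)$. Since $Z\sqsubseteq Z$ by $(*)$, Lemma 5.1(2) gives $h>\kappa_{j-1}$.

The model has full function spaces. So (N1) and (N2) imply, for every $a\in\mathrm{El}\,V_0$ and *every* function $b:\mathrm{El}\,E(\iota\,a)\to\mathrm{El}\,V_0$, that

$$\prod_x e(b\,x)\ \le\ e(\pi_0\,a\,b)\ <\ h .$$

Taking $b$ constantly $o$ gives $2^{e(a)}<h$. Thus $h$ is a strong limit.

Now take a cardinal $\theta<h$ and cardinals $\nu_i<h$ for $i<\theta$. Choose $a$ with $e(a)\ge\theta$, distinct elements $x_i$ of $E(\iota\,a)$, and $b$ with $e(b\,x_i)\ge\nu_i$. No factor of the product is empty, so $e(\pi_0\,a\,b)$ bounds all the $\nu_i$. Thus $h$ is regular.

So $h$ is an inaccessible above $\kappa_{j-1}$, and therefore $h\ge\kappa_j$. The cardinals $e(v)$ are cofinal in $h$, which gives $|V_0|\ge h\ge\kappa_j$.

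By (N3), $|E\,u|\ge\kappa_j$. Since $E\,u\sqsubseteq E\,\top_{V_1}$, Lemma 5.1(1) rules out $\ell(E\,\top_{V_1})\le j$. ∎

## 6 Weights and the Inexpressibility Proof

### 6.1 The Weight Model

Let $\mu=\sup_k\kappa_k$. Write $\beth_0(\mu)=\mu$ and $\beth_{n+1}(\mu)=2^{\beth_n(\mu)}$.

We use the standard cartesian closed category of algebraic lattices and Scott-continuous maps [Gierz et al. 2003]. Compact elements of a product are finitely supported tuples of compact elements. Those of a function space $[I\to I']$ are finite joins of step functions. Hence the lattices with at most $\mu$ compact elements are closed under function spaces and under products of at most $\mu$ factors. Each has at most $2^\mu$ elements.

A *weight* is a pair $G=(I,S)$ of such a lattice and a pointed set. Its elements are those of $I\times S$, and $|G|$ is their number. Its base point pairs $\bot$ with the point of $S$. A *morphism* $(I,S)\to(I',S')$ is a function $I\times S\to I'\times S'$ whose first component is a continuous function of the first argument alone. It need not preserve base points.

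Weights form a cartesian closed category. Products of at most $\mu$ factors are computed componentwise, and

$$(I,S)\Rightarrow(I',S')\ =\ \big([I\to I'],\ S'^{\,I\times S}\big).$$

Indeed, a morphism consists of a continuous map and an arbitrary function, and the two are curried separately. Constant maps are morphisms.

The lattice part will detect leaves above level $j$, but it never exceeds $2^\mu$. The set part will grow with the nesting of nontrivial function types.

Let $L_k$ be the powerset lattice of $\mu$ if $k>j$, and the two-element lattice otherwise. For $X\sqsubseteq Y$ of level $k$ and $x\sqsubseteq y$, define a weight $F_{X,Y}(x,y)$ by recursion on $Y$, with an inner recursion on $y$ for trees.

- If $Y=\mathbf 1$, it is the terminal weight.
- If $Y$ is an unknown, $\mathbf N$ or $\mathbf u_{k-1}$, or if $Y$ is a W code and $y$ is unknown, it is $(L_k,S)$. Here $S$ has one element if $|X|=1$, and two otherwise.
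- In the remaining cases, with the evident codes omitted,

$$
\begin{aligned}
F\big((a,b),(a',b')\big)&=F(a,a')\times F(b,b'),\\
F(f,f')&=\prod_{z\sqsubseteq z'}\big(F(z,z')\Rightarrow F(fz,f'z')\big),\\
F\big(\mathsf{sup}(a,f),\mathsf{sup}(a',f')\big)&=F(a,a')\times\prod_{z\sqsubseteq z'}\big(F(z,z')\Rightarrow F(fz,f'z')\big).
\end{aligned}
$$

For environments $\gamma\sqsubseteq\gamma'$, let $F(\gamma,\gamma')$ be the product of the weights of their entries.

**Theorem 6.1 (Fundamental theorem for weights).** *Every term $\Gamma\vdash t:A$ and every $\gamma\sqsubseteq\gamma'$ determine a morphism*

$$\langle t\rangle_{\gamma,\gamma'}:F(\gamma,\gamma')\to F([\![t]\!]\gamma,[\![t]\!]\gamma').$$

*Variables give projections, substitution gives composition, and convertible terms give equal morphisms.*

*Proof.* We define $\langle t\rangle$ by recursion on the annotated term.

Pairs, projections and $\star$ use finite products. For an abstraction, curry the morphism of the body at each pair $z\sqsubseteq z'$, and tuple the results. For an application, select the factor indexed by the two values of the argument, and evaluate it at the argument's morphism.

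Type formers, $0$ and $\mathsf{fail}$ give the constant map at the base point. We put $\langle\mathsf{succ}\,t\rangle=\langle t\rangle$, which is well typed because all pairs in $\mathbf N$ have the same weight. The constructor $\mathsf{sup}$ pairs its arguments. We put $\langle\mathsf{cast}\,A\,C\,t\rangle=\langle t\rangle$ if $A$ and $C$ have equal values at $\gamma$ and also at $\gamma'$. Otherwise it is constant.

For an eliminator, we define morphisms

$$R_{x,y}:F(\gamma,\gamma')\times F(x,y)\to F(\mathit{rec}\,x,\mathit{rec}'\,y)$$

by recursion on $y$, where $\mathit{rec}$ and $\mathit{rec}'$ are the eliminator's two interpretations. If $y$ is unknown, $R_{x,y}$ is constant. Otherwise $x$ has the same constructor as $y$, and we apply the morphism of that branch. In the successor case, the predecessor receives the given element of $F(x,y)$, and the recursive result receives its image under $R$. In the $\mathsf{sup}$ case, the label and the children receive the two components of the given element. The function of recursive results receives the second component, composed in each factor with $R_{fz,f'z'}$. The eliminator's morphism is $R$ composed with that of the scrutinee.

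Each clause depends only on the values and morphisms of subterms, so substitution is composition by induction. The β and η laws are those of products and exponentials. The laws for eliminators and casts hold by construction. Types affect weights only through their codes, so the conversion rule is also sound. ∎

**Corollary 6.2 (Retractions inject weights).** *Let $s,r$ witness $A\lhd B$ in a context $\Gamma$. Let $\gamma\sqsubseteq\gamma'$, and let $x\sqsubseteq x'$ be elements of the two values of $A$. Then*

$$|F(x,x')|\le\big|F\big(([\![s]\!]\gamma)\,x,\ ([\![s]\!]\gamma')\,x'\big)\big| .$$

*Proof.* Fix the base point of $F(\gamma,\gamma')$. The morphisms of $s\,x$ and $r\,y$ then give functions in both directions. Their composite on $F(x,x')$ is the identity, because $r(s\,x)\equiv x$. ∎

### 6.2 Lower and Upper Bounds

**Lemma 6.3 (Lower bound).** *Let $X\sqsubseteq Y$ and $F(\top_X,\top_Y)=(I,S)$.*

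1. *If $\ell(Y)\ge0$, then $|I|\ge2$. If $\ell(Y)>j$, then $|I|\ge\mu$.*
2. *If $\ell(X)\ge0$, then $|S|\ge2$.*

*Proof.* Induction on $Y$. For $\mathbf 1$ there is nothing to prove. For a leaf, both claims follow from the definition, using $|X|\ge2$ in (2).

Otherwise let $G$ be the weight of $(\top,\top)$ at the first components of the two codes, and $H$ its weight at their $\top$ branches. For Σ, the weight is $G\times H$, and the induction hypotheses suffice.

For Π, the weight has $G\Rightarrow H$ as a factor. If $\ell(Y)\ge0$, then $I_H$ has at least two elements. The lattice $[I_G\to I_H]$ contains all constant maps. For each $a\in I_G$, it also contains the map that is $\bot$ on the elements $\le a$ and the greatest element elsewhere. These maps are distinct, so the lattice has at least $\max(|I_G|,|I_H|)$ elements. This proves (1). If $\ell(X)\ge0$, then $|S_H|\ge2$, which proves (2). ∎

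**Lemma 6.4 (Upper bound).** *For every code $D$ with $\ell(D)\le j$, there is $r\ge1$ such that*

$$X\sqsubseteq D,\quad X\sqsubseteq Y,\quad x\sqsubseteq y\qquad\Longrightarrow\qquad|F_{X,Y}(x,y)|\le\beth_r(\mu).$$

*Proof.* We first record two facts, both proved by induction along the definition of $F$.

(a) *If $Y$ has level at most $j$, then $|F(x,y)|<\kappa_j$.* The base weights have at most four elements, every product has fewer than $\kappa_j$ factors, and $\kappa_j$ is inaccessible.

(b) *If $|X|=1$, then the set part of $F(x,y)$ is a singleton, and so $|F(x,y)|\le2^\mu$.* This holds by definition when $Y$ is $\mathbf 1$ or unknown, and $Y$ cannot be any other leaf. For Σ, both components of $X$ are singletons. For Π, all output codes of $X$ are singletons, because no code is empty.

Now induct on $D$. If $D$ has level at most $j$, then so do $X$ and $Y$, and (a) applies. If $\ell(D)=-\infty$, then $|X|=1$ by Lemma 5.1(1), and (b) applies. In both cases $r=1$ works.

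Otherwise $\ell(D)$ is nonnegative and smaller than the level of $D$. So $D$ is $Q_k(D_0,D_1)$ with $Q$ either Π or Σ, and both $\ell(D_0)$ and $\ell(D_1\top)$ are at most $j$. Let $r$ work for these two codes. We show that $r+1$ works for $D$.

If $Y$ is unknown, the weight has at most $2^\mu$ elements. Otherwise $X=Q_k(X_0,X_1)$ and $Y=Q_k(Y_0,Y_1)$. We have $X_0\sqsubseteq D_0$, and $X_1z\sqsubseteq D_1\top$ for all $z$. So all weights at $X_0\sqsubseteq Y_0$, and at $X_1z\sqsubseteq Y_1z'$ for $z\sqsubseteq z'$, have size at most $\lambda=\beth_r(\mu)$. For Σ the resulting size is at most $\lambda$. For Π it is at most $(\lambda^\lambda)^\mu=2^\lambda$. ∎

### 6.3 The Contradiction

*Proof of Theorem 3.4.* Define $a_n\in\mathrm{El}\,V_0$ and $w_n\in\mathrm{El}\,V_1$ by

$$a_0=o,\quad a_{n+1}=\pi_0\,a_n\,(\lambda\_.\,o),\qquad\quad w_0=\top_{V_1},\quad w_{n+1}=\pi_1\,w_n\,(\lambda\_.\,\iota\,o).$$

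We claim that $\iota\,a_n\sqsubseteq w_n$. For $n=0$ this is Lemma 4.1. For the step, (N1) and Theorem 4.3 give

$$\iota\,a_{n+1}=\pi_1(\iota\,a_n)(\lambda\_.\,\iota\,o)\ \sqsubseteq\ \pi_1\,w_n\,(\lambda\_.\,\iota\,o)=w_{n+1}.$$

Put $X_n=E(\iota\,a_n)$ and $Y_n=E\,w_n$. Then $X_n\sqsubseteq Y_n$, and $X_n\sqsubseteq Z$ by $(*)$. By Lemma 6.4, there is one $r$ such that, for all $n$, every weight at $X_n\sqsubseteq Y_n$ has size at most $\beth_r(\mu)$.

We now find $x_n\sqsubseteq y_n$ at $X_n\sqsubseteq Y_n$ with $|F(x_n,y_n)|\ge\beth_n(\mu)$. Lemma 5.2 gives $\ell(Y_0)>j$, so $(\top,\top)$ works for $n=0$ by Lemma 6.3(1).

Given $x_n\sqsubseteq y_n$, let $f$ and $f'$ be the functions on $\mathrm{El}\,X_n$ and $\mathrm{El}\,Y_n$ with constant value $\top_O$. They are related, and $F(f,f')$ has the factor

$$F(x_n,y_n)\Rightarrow F_{O,O}(\top,\top).$$

Since $\ell(O)\ge0$, Lemma 6.3(2) shows that this factor has at least $2^{|F(x_n,y_n)|}\ge\beth_{n+1}(\mu)$ elements. Apply Corollary 6.2 to (N2) at the related environments $(\iota\,a_n,\lambda\_.\,\iota\,o)$ and $(w_n,\lambda\_.\,\iota\,o)$. It sends $f,f'$ to related elements of $X_{n+1}$ and $Y_{n+1}$ whose weight is at least as large.

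At $n=r+1$, the two bounds contradict each other. ∎

## 7 From Inexpressibility to Unprovability

The existence of a nested pair can be stated as a type. Let $\mathsf{Nest}_{p,q,m}$ be the Σ type of all the data in Definition 3.2, including the maps in (N2)–(N4), with $V_0:\mathsf{Type}_p$, $V_1:\mathsf{Type}_q$ and $E:V_1\to\mathsf{Type}_m$. Each conversion is expressed by an identity type between its two sides, λ-abstracted over their variables. The sentence asserts that a certain algebraic structure exists, and it contains no identity type over a universe.

We use the standard canonicity theorem for intensional identity types: *in MLTT without axioms, a closed proof of $\mathsf{Id}_A(s,t)$ implies $s\equiv t$* [Martin-Löf 1975]. The gluing proofs of Coquand [2019] and Kaposi et al. [2019] give it for NC, with the usual inductively generated predicate for each inductive type.

**Theorem 7.1 (Non-conservativity at all levels).** *Cumulative MLTT with Σ and identity types proves $\mathsf{Nest}_{p,q,m}$ whenever $p,m\ge1$ and $q\ge2$. The axiom-free theory NC proves $\mathsf{Nest}_{p,q,m}$ for no $p,q,m$.*

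*Proof.* In the cumulative theory, use the pair described after Definition 3.2 and prove each equation by reflexivity. A closed proof in NC would project to closed data and closed proofs of the equations. By canonicity these form a nested pair, contradicting Theorem 3.4. ∎

So no elaborator can port this proof to NC while preserving its statement up to a choice of levels, even by inspecting the whole derivation.

Axioms can make $\mathsf{Nest}$ provable (Sec. 9). The example of Sec. 2.1 has fixed levels, but it survives the classical axioms.

**Theorem 7.2 (Classical non-conservativity).** *The type $\mathsf{Dom}_1\to\mathsf{Dom}_0$ is inhabited in McTT and McTT$_\subseteq$. It is not inhabited in NC, even with equality reflection, excluded middle and choice.*

*Proof.* The term $\lambda h\,A\,B\,C\,e.\ h\,A\,B\,C\,(\lambda P.\,e\,(\lambda X.\,P\,X))$ proves it in both cumulative systems.

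For the negative part, start from the ordinary set model, without unknowns. Use Aczel's [1999] representation of a function $f$ as $\bigcup_x\{x\}\times f(x)$. In this representation, the set of functions from any set to $\{\emptyset\}$ is $\{\emptyset\}$.

Change only the universes. A type of level $k$ is now a triple $(k,t,X)$ with a *tag* $t$ and a *carrier* $X$ in $V_{\kappa_k}$, where $t=\emptyset$ if $k=0$. Type formers compute carriers as before. For $k\ge1$, the tag of $\Pi^k$ is the carrier of its input type. Every other former has tag $\emptyset$. Terms are interpreted as before. No rule equates types built by different formers or at different levels, so this is still a model, and it validates the listed principles.

In this model, $\mathsf{Eq}_k(X,Y)$ is inhabited exactly when the triples $X$ and $Y$ are equal. At level 1, equal arrows have equal tags, so $\mathsf{Dom}_1$ is inhabited. At level 0, give $A$ and $C$ the carrier $\{\emptyset\}$, and $B$ the empty carrier. Then $A\to C$ and $B\to C$ are equal while $A\to B$ is empty. So $\mathsf{Dom}_0$ is empty. ∎

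## 8 A Translation by Accessibility and its Correctness Proof

Lemma 3.1 covers strict propositions, but omits one rule of Lean. There, accessibility is a strict proposition whose eliminator can return types, and

$$\mathsf{accrec}\ \Phi\ (\mathsf{intro}\ \alpha\ g)\ \equiv\ \Phi\ \alpha\ \big(\lambda\beta\,p.\ \mathsf{accrec}\ \Phi\ (g\,\beta\,p)\big). \tag{Acc}$$

Fix $n\ge1$ and $m>n$. Let $\mathrm L_n$ be NC with strict propositions, quotients, accessibility and (Acc), together with the following axioms:

- function and propositional extensionality, excluded middle, and a choice operator;
- a well-ordered type $\mathsf{Ord}:\mathsf{Type}_m$ with elements $\theta_0<\dots<\theta_n$ whose initial segments have strongly inaccessible order type.

These axioms hold in the ordinary set model. For sufficiently large $m$, they follow in Lean from its standard axioms [Carneiro 2019].

**Theorem 8.1 (Recovering cumulativity).** *In $\mathrm L_n$ there are types $V_i:\mathsf{Type}_m$, families $E_i:V_i\to\mathsf{Type}_m$ and codes $\mathit{nat}_i,\pi_i$ for $i\le n$, and maps $\iota:V_i\to V_{i+1}$ and codes $u_i:V_{i+1}$ for $i<n$, such that*

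$$
\begin{gathered}
E_{i+1}(\iota\,a)\equiv E_i\,a,\qquad E_{i+1}\,u_i\equiv V_i,\qquad E_i\,\mathit{nat}_i\equiv\mathsf{Lift}^m\mathsf{Nat},\qquad\iota\,\mathit{nat}_i\equiv\mathit{nat}_{i+1},\\
E_i(\pi_i\,a\,b)\equiv\Pi(x:E_i\,a).\,E_i(b\,x),\qquad \iota(\pi_i\,a\,b)\equiv\pi_{i+1}(\iota\,a)(\lambda x.\,\iota(b\,x)).
\end{gathered}
$$

*Hence $n+1$ cumulative universes with Π and $\mathsf{Nat}$ have an adequate macro translation into $\mathrm L_n$. If the conversion (Acc) is removed, they have none.*

*Proof.* Let $\mathit{wf}\,\alpha$ prove that $\alpha$ is accessible, and put $G\,\alpha=\mathsf{accrec}\,\Phi\,(\mathit{wf}\,\alpha)$. Proof irrelevance gives $\mathit{wf}\,\alpha\equiv\mathsf{intro}\,\alpha\,(\lambda\beta\,\_.\,\mathit{wf}\,\beta)$. Therefore

$$G\,\alpha\equiv\Phi\,\alpha\,(\lambda\beta\,\_.\,G\,\beta),$$

even when $\alpha$ is a variable. We use this to define $C_\alpha:\mathsf{Type}_m$ and $D_\alpha:C_\alpha\to\mathsf{Type}_m$ together. Abbreviate

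$$V_{<\alpha}=\Sigma(\beta:\mathsf{Ord}).\,\Sigma(p:\beta<\alpha).\,C_\beta,\qquad E(\beta,p,c)=D_\beta\,c .$$

Then $C_\alpha$ is a sum with three alternatives, decoded as follows:

$$D_\alpha\,\mathsf{nat}\equiv\mathsf{Lift}^m\mathsf{Nat},\qquad D_\alpha\,\mathsf{univ}\equiv V_{<\alpha},\qquad D_\alpha(\mathsf{pi}\,a\,b)\equiv\Pi(x:E\,a).\,E(b\,x),$$

where $a:V_{<\alpha}$ and $b:E\,a\to V_{<\alpha}$. By induction on $\alpha<\theta_i$, the theory proves that $C_\alpha$ and every $D_\alpha\,c$ have cardinality below $\theta_i$.

Call the first component of $a:V_{<\alpha}$ its *rank*. Given a proof that this rank is below $\alpha'$, let $a{\restriction}\alpha':V_{<\alpha'}$ be $a$ with its proof replaced. Rank and decoding are unchanged up to conversion. By proof irrelevance, $(a{\restriction}\alpha'){\restriction}\alpha''\equiv a{\restriction}\alpha''$.

Put $V_i=V_{<\theta_i}$, $E_i=E$ and $\iota\,a=a{\restriction}\theta_{i+1}$. Omitting proofs, put

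$$\mathit{nat}_i=(0,\mathsf{nat}),\qquad u_i=(\theta_i,\mathsf{univ}),\qquad \pi_i\,a\,b=\big(\rho,\ \mathsf{pi}\,(a{\restriction}\rho)\,(\lambda x.\,(b\,x){\restriction}\rho)\big).$$

Here $\rho$ is the least ordinal strictly above the rank of $a$ and the ranks of all $b\,x$. It is obtained by applying the choice operator to this description. The size bound on $E\,a$ and the regularity of $\theta_i$ prove $\rho<\theta_i$.

The decoding equations follow by unfolding, and $\iota\,\mathit{nat}_i\equiv\mathit{nat}_{i+1}$ by proof irrelevance. The description of $\rho$ mentions only ranks and $E\,a$, and not $i$. So it is unchanged up to conversion when $a,b$ are replaced by $\iota\,a,\ \iota\circ b$. The two sides of the last equation then differ only in proofs.

Abstraction and application are translated by those of the target, and natural numbers by those of $\mathsf{Lift}^m\mathsf{Nat}$. This translation is adequate. Without (Acc), the constant $\mathsf{accrec}$ is an axiom, so Theorem 3.4 applies. ∎

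The theorem concerns declarative conversion. Carneiro [2019] shows that this combination of (Acc) and proof irrelevance makes Lean's conversion undecidable. We do not claim that Lean's kernel accepts the translated terms.

## 9 Discussions

**What the obstruction is.** Conditions (N2)–(N4) can be met in NC, with $V_i=\mathsf{Type}_i$ and $\iota=\mathsf{Lift}^1$. So the obstruction is the commutation law (N1). For this choice, univalence and function extensionality prove (N1) as an identity, and hence prove $\mathsf{Nest}_{1,2,1}$. This is why Theorem 7.1 excludes axioms. Theorem 3.4 shows that no axiom yields an encoding in which the identity is a conversion.

**Other targets.** With induction-recursion, one can define $V_0:\mathsf{Type}_1$ together with a decoding $\iota:V_0\to\mathsf{Type}_1$. This is a nested pair with $V_1=\mathsf{Type}_1$. So Theorem 3.4 does not extend to full Agda. It also follows that this inductive-recursive universe cannot be defined in NC⁺ with its computation rules. We do not know whether induction-recursion can encode three cumulative levels, and we have not treated first-class universe levels.

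**Other translations.** Theorem 3.4 concerns macro translations. It does not exclude translations that replace conversions by transports, or that restrict the admissible functions, as presheaf and setoid translations do. Theorems 7.1 and 7.2 constrain these too, but only when they preserve the sentences in question.

**Subtyping under Π.** The negative results use only $\mathsf{Type}_0\subseteq\mathsf{Type}_1$, so they hold for covariant and contravariant systems alike. Theorem 8.1 covers cumulativity itself. Coquand and Sterbac [2026] note that subtyping under Π can be simulated by η-expansion, a step we have not carried out here.

## 10 Related Work

**Universe subtyping and universe structures.** Jiang and Hu [2026] decide contravariant universe subtyping, and Jiang et al. [2025] verify normalization for a non-cumulative hierarchy. We compare the expressiveness of the two kinds of system. Jiang and Hu follow two runs of a normalizer whose type tags differ in universe levels. Our precision relation also follows two runs, but it keeps levels equal and lets one run lose information.

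The commutation laws for lifts appear in Assaf [2014] and Sterling [2019]. Coquand and Sterbac [2026] prove that explicit and implicit cumulative presentations agree in the presence of η, and Sterbac and Sterling [2026] give a further equivalent presentation. These results relate cumulative theories to one another. Kovács [2022] models cumulative hierarchies using induction-recursion in an extensional metatheory.

**Translations between type theories.** The notion of macro-expressibility is Felleisen's [1991]. Boulier et al. [2017] develop conversion-preserving translations as a way to build models. Felicissimo and Blanqui [2024] give a partial translation of proofs into a predicative, non-cumulative theory by reassigning levels. Theorem 7.1 shows that no such procedure into NC can be complete for cumulative sources.

**Exceptional and gradual models.** Adding failure constructors to inductive types is due to Pédrot and Tabareau [2018]. Unknown types, precision and monotone casts for dependent types are developed by Lennon-Bertrand et al. [2022]. Structural casts also occur in observational type theory [Altenkirch et al. 2007]. Our additions are the sizes assigned to unknowns, the inaccessibility argument of Lemma 5.2, and the weight model. The last plays the role that conditions on type structure play for retractions of simple types [de'Liguoro et al. 1992; Regnier and Urzyczyn 2002].

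**Strict propositions.** Gilbert et al. [2019] study definitional proof irrelevance, and exclude accessibility from large elimination. The unfolding used in Sec. 8 is the one behind Carneiro's [2019] undecidability result. Building a universe in ordinal stages is standard [Dybjer and Setzer 1999]. We observe that, in combination, these make lifts commute with type formers definitionally.

## 11 Conclusion

Two cumulative universes have no adequate macro translation into non-cumulative MLTT with the extensions of Lemma 3.1, whatever axioms are assumed. The difference is also visible in provability: at every level for the axiom-free theory, and at fixed levels for the classical one. With classical axioms and enough ordinals, the computation rule for proof-irrelevant accessibility restores a translation of each finite hierarchy. It remains open whether some extension with decidable conversion, short of cumulativity itself, can do the same.
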